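# Sparse or Fast: The Worst-Case Cost of Generating Actions from Their Causes

Claude

*Autonomous unpublished manuscript*

## Abstract

CausalWAM (Cheng et al., 2026) shows that sparsity identifies the latent causes of each action, under nondegeneracy conditions and provided that the estimated mechanism shares the demonstrator's noise. Demonstrations reveal only the law of the actions. We determine the worst-case cost of finding a sparse mechanism from them.

We fix the dimensions, assume bounded derivatives up to order $\beta$, allow hidden noise shared among the actions, and give the learner the true latent state and the true graph $G$. The policy must match the demonstrations in Wasserstein distance and barely respond to edges outside a supergraph $H$ of $G$. With unlimited time, the error decays polynomially in the number $N$ of demonstrations. In polynomial time, the answer depends on an explicit integer width $w(G,H)$. The width is zero exactly when a graph with nested parent sets lies between $G$ and $H$, and the polynomial rate is then attainable. Otherwise no polynomial rate is attainable unless NP = RP, even with independent latent variables and interventions. Under randomized Gap-ETH, the optimal rate over all latent distributions is $(\log N)^{-\beta/w}$. For non-nested $G$, the NP-hardness also applies to the sparsity constraint of CausalWAM with a learned encoder of bounded bi-Lipschitz constant.

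## 1 Introduction

Consider a robot that carries a tray with two arms. The command to each arm depends on the pose of that arm. Both commands also depend on choices of the demonstrator that nobody recorded, such as how quickly to move. A learned policy has an easy way to keep the arms coordinated: it generates the left command first and lets the right command react. Such a policy can fit the demonstrations perfectly, but its right arm may now respond to the left pose, which is not among its causes. To remove this edge, the policy must coordinate the arms through a shared random seed alone.

Cheng et al. (2026) remove such edges with a sparsity constraint. In their process $o=f(s)$, $a=\pi(s,\eta)$, an estimated mechanism with no more edges than $\pi$ recovers the true graph and the action-relevant latent variables, under span and support-inclusion conditions. Their theorems assume a pathwise coupling, in which the true and estimated mechanisms give the same action for the same noise $\eta$. The training objective can only compare laws, since $\eta$ is hidden. The natural improvement would be an efficient estimator with a finite-sample guarantee.

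Sparsity underlies many other identifiability results (Zheng et al., 2022; Lachapelle et al., 2024; Matthes et al., 2025; Zheng et al., 2026). These describe a sparse model once it has been found. Tight computational bounds in terms of accuracy are known for some other learning problems, such as proper learning of shallow ReLU networks (Goel et al., 2021). There the dimension grows and the architecture is prescribed. Here the dimension is fixed and the policy may be any circuit.

The closest earlier work concerns Bell locality and multi-prover proofs. A sparse mechanism with shared noise is a local hidden-variable model, and membership in correlation polytopes is NP-complete (Pitowsky, 1991). Jones et al. (2005) and Chaves et al. (2017) study which correlations become representable when outputs may read extra inputs. Zero-knowledge protocols produce local correlations that can be sampled without knowing the provers' strategy (Ben-Or et al., 1988; Crépeau et al., 2020). Hardness of finding a local model for two discrete parties is implicit in these protocols. They do not say which extra edges make the search easy, or what rate is possible when it is hard. We therefore ask:

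> *How accurately can an efficient learner imitate, if each action may respond only to prescribed latent variables?*

We answer this for every true graph and every allowed supergraph. We define a width $w$ and give an estimator that, from the true latent states, reaches error $\epsilon$ in time $\epsilon^{-O(1)}\exp(O(\epsilon^{-w/\beta}))$ (Thm. 1). When $w\ge1$, polynomial time is impossible unless NP = RP, and the exponent $w/\beta$ is optimal in the worst case under Gap-ETH (Thm. 2). Under that hypothesis, two continuously differentiable actions with one distinct cause each already have optimal polynomial-time rate $1/\log N$. Allowing one false edge makes the rate polynomial. With $d$ such actions, a polynomial rate needs exactly $d(d-1)/2$ false edges.

The gap comes from the unobserved coupling, since it disappears if the same noise can be replayed at several states (Prop. 1). Learning a bi-Lipschitz encoder does not restore a polynomial rate (Thm. 3). The main new ingredient is a zero-knowledge construction that stays sound when actions read their allowed extra inputs, and whose size matches the cost of the estimator.

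## 2 Problem setup

**Data.** There are $n$ latent variables and $d$ action dimensions. We place the state in $(0,1)^n$, which a coordinatewise change of variables achieves without altering any dependency. The state has a positive density $p$, and $a=\pi(s,\eta)$. The noise $\eta$ is hidden, independent of $s$, and of arbitrary law. The learner receives independent pairs $(s,a)$, so the observation map is the identity. An *intervention* returns the action at a chosen state, with fresh noise. All norms are maximum norms. We treat $n$, $d$ and the integer $\beta\ge1$ as constants.

**Graphs and mechanisms.** A graph is a list $G=(I_1,\dots,I_d)$ of parent sets $I_i\subseteq[n]$. It is *nested* if these sets are totally ordered by inclusion. The class $\mathcal M_G$ consists of the measurable $\pi$ such that, for every $\eta$, each $\pi_i(\cdot,\eta)$ is a $C^\beta$ function of $s_{I_i}$ whose partial derivatives of orders $0,\dots,\beta$ are bounded by $1$ in absolute value.

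We call $\pi$ *nondegenerate* if two conditions hold for every $i$. First, for every $\eta$, the gradients of $\pi_i(\cdot,\eta)$ span $\mathbb R^{I_i}$. This is the span condition of Cheng et al. Second, the law of the action reveals its parents:

$$W_1\big(\mathrm{Law}\,\pi_i(s,\eta),\ \mathrm{Law}\,\pi_i(s',\eta)\big)\ \ge\ \frac{\|s_{I_i}-s'_{I_i}\|}{24n^3}\qquad\text{for all }s,s'. \tag{1}$$

Here $W_1$ is the 1-Wasserstein distance.

**Estimation goal.** A policy $\tilde\pi(s,\omega)\in[-1,1]^d$ uses its own random seed $\omega$. Its fitting error is

$$\mathcal D(\tilde\pi)=\mathbb E_{s\sim p}\,W_1\big(\mathrm{Law}\,\pi(s,\eta),\ \mathrm{Law}\,\tilde\pi(s,\omega)\big).$$

This vanishes exactly under observational equivalence. Let $H=(H_1,\dots,H_d)$, with $H_i\supseteq I_i$, be the graph of allowed edges. Write $s^{j\leftarrow U}$ for $s$ with coordinate $j$ reset to an independent uniform variable $U$. The risk is

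$$\mathcal R_H(\tilde\pi)=\mathcal D(\tilde\pi)+\sum_i\sum_{j\notin H_i}\mathbb E\,\big|\tilde\pi_i(s,\omega)-\tilde\pi_i(s^{j\leftarrow U},\omega)\big|. \tag{2}$$

For a family $\mathcal H$ of allowed graphs, put $\mathcal R_{\mathcal H}=\min_{H\in\mathcal H}\mathcal R_H$, so that the learner may choose among them.

Under the pathwise coupling of Cheng et al., the encoder followed by the action head has $\mathcal R_G=0$. For uniform $p$ and a $C^1$ policy, each summand in (2) is at most $\mathbb E|\partial_j\tilde\pi_i|$. Our lower bounds for uniform $p$ therefore also cover an $\ell_1$ penalty on the forbidden Jacobian entries.

**Estimators.** An estimator is a randomized algorithm that knows $G$ and the allowed graphs. It reads binary digits of states and approximations of actions, paying one step per digit. It must work with any approximations of the requested accuracy. It returns a Boolean circuit that computes the policy from finitely many digits of $s$ and fair seed bits. This includes efficiently evaluable networks, because evaluating a policy to accuracy $\epsilon$ changes (2) by $O(\epsilon)$. With $N$ demonstrations, *polynomial time* means $N^{O(1)}$.

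**Width.** Define

$$w(G,H)=\max_{\emptyset\ne T\subseteq[d]}\ \min_{i\in T}\ \Big|\,I_i\setminus\bigcap_{l\in T}H_l\,\Big|. \tag{3}$$

The width is large when, in some group of actions, every member has many causes that are not available to the whole group. It is zero exactly when a nested graph lies between $G$ and $H$ (Lemma 1).

**Complexity assumptions.** We use the following known fact. There are constants $\Delta$ and $\delta\in(0,1)$ for which it is NP-hard, given a graph with $m$ edges and maximum degree at most $\Delta$, to distinguish these cases:

- the graph is 3-colorable;
- every 3-coloring leaves more than $\delta m$ edges monochromatic.

This follows from the PCP theorem (Arora et al., 1998) and linear-size gap-preserving reductions from 3SAT (Papadimitriou & Yannakakis, 1991; Bogdanov et al., 2002).

Gap-ETH states that, for some constant gap and some $c>0$, distinguishing satisfiable 3SAT instances with $m$ clauses from those that are unsatisfiable by that gap cannot be done in time $O(2^{cm})$ (Dinur, 2016; Manurangsi & Raghavendra, 2017). We always mean its version for randomized algorithms. By the same reductions, it gives such a bound for the coloring problem.

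## 3 Theory

### 3.1 Upper bounds

We first record that the problem is easy for a learner that can observe the coupling.

**Proposition 1.** *Suppose that, for each draw of $\eta$, the estimator can query $\pi(s,\eta)$ at several states of its choice. Then for every $G$ it can achieve $\mathbb E\,\mathcal R_G\le\epsilon$ in time $\epsilon^{-O(1)}$, for all $p$ and all $\pi\in\mathcal M_G$.*

**Proof sketch.** Tabulate the mechanism for polynomially many noise values, and let the seed select a table (Appendix A.2).

Ordinary demonstrations show each noise draw at only one state. The learner must then construct a coupling itself.

**Theorem 1.** *Let $H\supseteq G$ and $w=w(G,H)$. There is an estimator that uses $O(\epsilon^{-(n+d+2)})$ demonstrations, runs in time*

$$\epsilon^{-O(1)}\exp\big(O(\epsilon^{-w/\beta})\big),$$

*and returns a policy whose $i$th action reads only $s_{H_i}$ and the seed. It satisfies $\mathbb E\,\mathcal R_H\le\epsilon$ for all $p$ and all $\pi\in\mathcal M_G$.*

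**Proof sketch.** Replace each action by a table of its responses to at most $w$ latent variables. The tables have nested parent sets, so their joint law can be fitted by a linear program and sampled one table at a time. Section 4 gives the estimator and Appendix A.3 its analysis.

**Implication.** Taking $H=G$ shows that polynomially many demonstrations always suffice for an exactly sparse policy. Only the running time depends on the width.

### 3.2 Matching lower bounds

**Theorem 2.** *Let $\mathcal H$ be a nonempty family of supergraphs of $G$, and suppose $w=\min_{H\in\mathcal H}w(G,H)\ge1$. Consider estimators that may use demonstrations and interventions and that, given $\epsilon$, achieve $\mathbb E\,\mathcal R_{\mathcal H}\le\epsilon$ for every nondegenerate $\pi\in\mathcal M_G$.*

*(a) Unless NP = RP, none runs in time $\epsilon^{-O(1)}$, even if $p$ is known to be uniform.*

*(b) Under Gap-ETH, there is $c>0$ such that none that works for all $p$ runs in time $O(\exp(c\,\epsilon^{-w/\beta}))$.*

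*(c) Under Gap-ETH, there is $c>0$ such that none that works for uniform $p$ runs in time $O(\exp(c\,\epsilon^{-w/(\beta+n-w)}))$.*

**Proof sketch.** Positive width yields a cycle of actions, each forbidden to read one cause of its predecessor. We make the actions report on a growing chain of secret shares of a graph coloring. Any single demonstration can be simulated without the coloring. Yet a policy that respects the forbidden edges must, for a fixed seed, report one consistent coloring across states.

Each action on the cycle has at least $w$ causes in which to store an address. A graph with $m$ edges therefore fits at spatial resolution $m^{-1/w}$. Smoothness permits answers of amplitude $m^{-\beta/w}$, and a policy with sufficiently smaller risk reveals a nearly proper coloring. The full proof is in Appendix A.4.

**Corollary 1.** *Let $\mathcal H$ be a nonempty family of supergraphs of $G$, with minimum width $w$. Measure an estimator by its largest $\mathbb E\,\mathcal R_{\mathcal H}$ over $p$ and $\pi\in\mathcal M_G$.*

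*(a) The rate $O(N^{-1/(n+d+2)})$ is attainable with unlimited time, and in polynomial time if $w=0$.*

*(b) If $w\ge1$, the rate $O((\log N)^{-\beta/w})$ is attainable in polynomial time. Under Gap-ETH, the rate $o((\log N)^{-\beta/w})$ is not.*

**Implication.** The table gives examples, with $d\ge2$ and optimality under Gap-ETH.

| True graph | Allowed graphs | Width | Best polynomial-time rate |
|---|---|---|---|
| Any | $H_i=\bigcup_l I_l$ for all $i$ | $0$ | Polynomial |
| $I_i=\{i\}$ | $H_i=\{1,\dots,i\}$ | $0$ | Polynomial |
| $I_i=\{i\}$ | All with fewer than $d(d-1)/2$ false edges | $1$ | $(\log N)^{-\beta}$ |
| Disjoint parent sets of size $r\ge1$ | $H=G$ | $r$ | $(\log N)^{-\beta/r}$ |
| $I_i=[d]\setminus\{i\}$ | $H=G$ | $d-1$ | $(\log N)^{-\beta/(d-1)}$ |

In the third row, some two actions are each forbidden to read the other's cause, and this pair witnesses width one. The first row separates the two goals of CausalWAM. Once the latent state and graph are known, excluding the nuisance variables is cheap. Restricting each action to its own causes is hard for every non-nested graph.

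**Discussion on assumptions.** The bounds are worst-case statements. The hard mechanisms have discrete noise shared across actions; with independent noise for each action, the actions can be fitted separately. The exact exponent uses dependent latent variables, which Cheng et al. allow. For uniform latent variables, Theorems 1 and 2(c) give different powers of $\log N$, and we do not determine the optimal one.

### 3.3 Lower bounds with a learned encoder

The constraint of Cheng et al. counts edges in learned coordinates. One might hope that a change of coordinates makes it easy to satisfy, at least if only the fit is evaluated.

**Theorem 3.** *Let $G$ be non-nested, let $p$ be uniform, and fix $\Lambda\ge1$. Consider estimators that return:*

- *a bijection $\phi$ of $(0,1)^n$ such that $\phi$ and $\phi^{-1}$ are $\Lambda$-Lipschitz, with a program that evaluates $\phi$ to accuracy $\rho$ in time polynomial in $N$ and $1/\rho$;*
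- *sets $\hat I_i$ and an action head $\hat\pi$, given as a circuit, whose $i$th output reads only the coordinates $\hat I_i$ and the seed, where*

$$\sum_i|\hat I_i|\le\sum_i|I_i|. \tag{4}$$

*Unless NP = RP, no such polynomial-time estimator achieves $\mathbb E\,\mathcal D(\hat\pi\circ\phi)=O(N^{-c})$ uniformly over the nondegenerate $\pi\in\mathcal M_G$, for any $c>0$.*

**Proof sketch.** By (1), the coordinates read by action $i$ nearly determine $s_{I_i}$. A volume comparison and (4) show that they carry almost nothing else. The model can then be converted into an accurate policy with graph $G$, contradicting Theorem 2(a). See Appendix A.6.

**Implication.** The proof shows that sparsity does identify the causes on these instances, even from an approximate fit. The obstacle is computational: by Theorem 1, dropping either (4) or the time limit restores a polynomial rate.

## 4 Estimation method

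**Ordering.** By Lemma 1, the actions can be numbered so that

$$C_i=\bigcap_{l\ge i}H_l,\qquad F_i=I_i\setminus C_i,\qquad |F_i|\le w. \tag{5}$$

Note that $C_1\subseteq\dots\subseteq C_d$ and $C_i\cup F_i\subseteq H_i$.

**Response tables.** Round states to the centers $\mathcal X$ of a grid of side $\epsilon$, and round actions to multiples of $\epsilon$. Let $\hat Q$ be the empirical law of the rounded pairs. Let $\mathcal N_i$ be an $O(\epsilon)$-net of the unit $C^\beta$ ball on $(0,1)^{F_i}$, stored as tables of rounded values in $[-1,1]$. A tuple of tables $b\in\prod_i\mathcal N_i$ produces the action $(b_i(x_{F_i}))_i$ at $x\in\mathcal X$.

**Linear program.** Choose probability vectors $\nu(\cdot\mid x)$ on $\prod_i\mathcal N_i$ such that, for every $i$,

$$\text{the marginal }\nu(b_1,\dots,b_i\mid x)\text{ depends on }x\text{ only through }x_{C_i}. \tag{6}$$

Let $\nu_x$ be the resulting action law at $x$. The estimator minimizes $\Phi(\hat Q,\nu)$, where

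$$\Phi(Q,\nu)=\sum_xQ(x)\,W_1\big(Q(\cdot\mid x),\nu_x\big).$$

With a transport plan added for each $x$, this is a linear program. The policy draws $b_1,\dots,b_d$ in turn from the optimal $\nu$, as in the transformation of Rosenblatt (1952), and evaluates the tables.

## 5 Conclusion

We determined how far sparse identification of action mechanisms can be extended to efficient estimation over smooth classes in fixed dimension. Given the true latent state, and unless NP = RP, a polynomial rate in polynomial time is possible exactly when the allowed edges contain a nested supergraph of the true graph. Otherwise, under Gap-ETH, the optimal worst-case rate is $(\log N)^{-\beta/w}$.

The upper bound uses piecewise constant policies and does not address learning the state from images. The lower bounds do not predict the behavior of a particular trained robot. They show that a general efficient version of the CausalWAM guarantee needs something beyond smoothness and the span condition, such as restrictions on the shared noise or demonstrations that replay it.

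## A Proofs

**Notation.** Implicit constants depend only on $n,d,\beta$, and in Appendix A.6 also on $\Lambda$. Every mechanism in $\mathcal M_G$ is $n$-Lipschitz in $s$. We use the standard bound that the empirical law of $N$ samples from a law on $B$ points has expected $\ell_1$ error at most $\sqrt{B/N}$.

### A.1 Two descriptions of the width

**Lemma 1.** *Let $H\supseteq G$.*

*(i) The actions can be numbered so that (5) holds with $w=w(G,H)$.*

*(ii) The width is zero if and only if a nested graph lies between $G$ and $H$.*

*(iii) If $w(G,H)\ge w\ge1$, there is a cyclic sequence of pairs $(i_r,j_r)\in[d]\times[n]$, for $r=1,\dots,k$ with $k\ge2$ and repetitions allowed, with the following property. Writing $j_0=j_k$, $J=\{j_1,\dots,j_k\}$ and $V_r=I_{i_r}\cap J$,*

$$j_r\in V_r,\qquad j_{r-1}\notin H_{i_r},\qquad |V_r|\ge w\qquad\text{for every }r. \tag{7}$$

*Proof.* For (i), start with $T=[d]$. Put first an action that attains the minimum in (3), remove it, and repeat.

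For (ii), if the width is zero, the sets $C_i$ form the required graph. Conversely, given such a nested graph and any $T$, pick the $i\in T$ whose parent set in that graph is smallest. Then $I_i\subseteq H_l$ for all $l\in T$.

For (iii), take $T$ attaining the maximum in (3), and put $J_0=[n]\setminus\bigcap_{l\in T}H_l$. For each $j\in J_0$, choose $h(j)\in T$ with $j\notin H_{h(j)}$. Draw an arc from $j$ to every element of $I_{h(j)}\cap J_0$. Each vertex has at least $w$ out-neighbors, and there are no loops because $G\subseteq H$.

Let $J$ be a strongly connected component with no outgoing arc. Take a closed walk $j_1,\dots,j_k$ through all of $J$, and set $i_r=h(j_{r-1})$. Then $V_r$ is the set of out-neighbors of $j_{r-1}$, which gives (7). ∎

### A.2 Proof of Proposition 1

Draw $O(\epsilon^{-d-2})$ noise values. For each of them and each $i$, tabulate $\pi_i$ to accuracy $\epsilon$ on an $\epsilon$-grid of $(0,1)^{I_i}$, setting the other coordinates to $1/2$. The policy selects one noise value uniformly and reads its tables, so action $i$ depends only on $s_{I_i}$ and the seed.

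At any fixed state, its action law is within $O(\epsilon)$ in $W_1$ of the empirical law of $O(\epsilon^{-d-2})$ true actions. Rounding to $O(\epsilon^{-d})$ points shows that this empirical law has expected $W_1$ error $O(\epsilon)$. Average over $s$ and rescale $\epsilon$. ∎

### A.3 Proof of Theorem 1

We prove the bound $O(\epsilon)$ when $\epsilon^{1/\beta}$ is a power of $1/2$, which suffices after rescaling.

*Step 1 (size of the nets).* We recall the construction of Kolmogorov and Tikhomirov (1959). Split $(0,1)^{F_i}$ into cubes of side $\epsilon^{1/\beta}$. At each center, round every derivative of order $r<\beta$ to a multiple of $\epsilon^{1-r/\beta}$. The resulting Taylor polynomials approximate the function to $O(\epsilon)$.

There are $\epsilon^{-O(1)}$ possible records at the first cube. By Taylor's theorem, each record leaves $O(1)$ candidates at an adjacent cube. Enumerating these candidates along a path through the cubes gives a net of size $\epsilon^{-O(1)}\exp(O(\epsilon^{-w/\beta}))$, in time polynomial in that bound. The linear program can therefore be built and solved in the stated time.

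*Step 2 (a feasible solution).* Given $x$ and $\eta$, fix $s_{C_i}=x_{C_i}$ in $\pi_i(\cdot,\eta)$. What remains is a function of $s_{F_i}$ in the unit $C^\beta$ ball. Let $b_i$ be the first table in $\mathcal N_i$ that best approximates it on the grid.

Since the $C_i$ are nested, $(b_1,\dots,b_i)$ is a function of $(x_{C_i},\eta)$. The law $\nu^*$ of these tables thus satisfies (6). If $Q$ is the population law of the rounded data, then $\Phi(Q,\nu^*)=O(\epsilon)$.

*Step 3 (sampling error).* By Kantorovich duality,

$$\Phi(Q,\nu)=\sup_{(g_x)}\ \sum_{x,a}Q(x,a)\Big(g_x(a)-\int g_x\,d\nu_x\Big),$$

where each $g_x$ is 1-Lipschitz. Every coefficient of $Q(x,a)$ lies in $[-2,2]$. Hence, simultaneously for all $\nu$,

$$|\Phi(\hat Q,\nu)-\Phi(Q,\nu)|\le2\|\hat Q-Q\|_1.$$

The right side has expectation $O(\epsilon)$, because there are $O(\epsilon^{-n-d})$ rounded pairs. Reading the actions only to accuracy $\epsilon$ changes the objective by a further $O(\epsilon)$. So the minimizer $\hat\nu$ has $\mathbb E\,\Phi(Q,\hat\nu)=O(\epsilon)$.

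For $s$ in the cell of $x$, the true action law is within $O(\epsilon)$ of $Q(\cdot\mid x)$. Therefore $\mathbb E\,\mathcal D=O(\epsilon)$.

*Step 4 (exact sparsity).* By (6), the conditional law of $b_i$ given $b_1,\dots,b_{i-1}$ depends on $x$ only through $x_{C_i}$. Sample it by inverting its distribution function at a fresh part of the seed. By induction, $b_i$ is a function of $x_{C_i}$ and the seed. Action $i$ thus reads only $C_i\cup F_i\subseteq H_i$, and $\mathcal R_H=\mathcal D$. Using $O(\log(|\mathcal N_i|/\epsilon))$ seed bits for table $i$ changes the joint law by $O(\epsilon)$ in total variation. ∎

### A.4 Proof of Theorem 2

Let $\Gamma$ be an instance of the coloring problem of Section 2, with $m$ edges and no isolated vertices. Put $M=\lceil m^{1/w}\rceil$. We carry out Steps 1–4 for each $H\in\mathcal H$ with independent randomness, using its sequence from Lemma 1(iii). We call $r\in[k]$ a *role*, played by action $i_r$.

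*Step 1 (placing the graph).* We route edges along paths with little congestion, in the spirit of Marx (2010). Give every vertex $v$ an independent uniform address $c(v)\in[M]^J$ and an independent uniform tag $\tau(v)\in[K]$. The constant $K$ is chosen below.

For an edge $e=uv$, let $P_e$ be the path of addresses obtained by overwriting $c(u)$ with $c(v)$, one coordinate at a time in a fixed order. It has at most $n+1$ addresses, each uniformly distributed.

Say that two edges *meet* if, for some $r$, an address on one path agrees on $V_r$ with an address on the other. An edge meets itself. Since $|V_r|\ge w$, two vertex-disjoint edges meet with probability at most $k(n+1)^2M^{-w}$. The expected number of edges meeting $e$ is therefore at most $2\Delta+k(n+1)^2$.

Discard $e$ if it meets an edge $e'$ such that two distinct vertices $u\in e$ and $u'\in e'$ have the same tag. This has probability at most $4(2\Delta+k(n+1)^2)/K$. Choose $K$ to make that at most $\delta/(20|\mathcal H|)$. By Markov's inequality, with probability at least $9/10$,

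$$\text{for every }H\in\mathcal H,\text{ at most }\delta m/2\text{ edges are discarded.} \tag{8}$$

Fix a role $r$, a partial address $y\in[M]^{V_r}$ and a tag $t$. Consider the kept edges whose paths contain an address restricting to $y$. These edges all meet, so at most one of their endpoints has tag $t$. Call it $v_r(y,t)$ when it exists.

*Step 2 (queries and answers).* Put $L=k^2$. A *slot* is an element of $[K]\times[L]$, and a *row* is a set $\{t\}\times[L]$. A *query* is a tuple $q=(c,S_1,\dots,S_k)$, where $c\in[M]^J$, each $S_r$ with $r<k$ is a set of $r$ slots, and $S_k$ is a union of two distinct rows.

Split the query into one symbol per latent variable:

$$q_j=\big(c_j,\ (S_r)_{r:\,j_r=j}\big)\qquad(j\in J).$$

Variables outside $J$ get a single dummy symbol. Each variable has $O(M)$ possible symbols, and every combination of symbols is a query.

Suppose that $\Gamma$ has a proper coloring $\chi$ with values in $\mathbb Z_3$. We hide it by permuting colors (Goldreich et al., 1991) and splitting them into additive shares (Kilian, 1990). The noise consists of a uniform permutation $\sigma$ of $\mathbb Z_3$ and, independently for each vertex given $\sigma$, a uniform $X_v\in\mathbb Z_3^L$ whose entries sum to $\sigma(\chi(v))$.

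Role $r$ answers with the map $A_r:S_r\to\mathbb Z_3$ given by

$$A_r(t,l)=X_{v_r(c_{V_r},\,t),\ l}.$$

The value is $0$ if the vertex is undefined. As an exception, role $k$ answers all zeros unless its two rows name adjacent vertices of $\Gamma$. Because $j_r\in V_r$, the answer $A_r$ depends only on the noise and the symbols in $V_r\subseteq I_{i_r}$.

For a kept edge $e=uv$, let $S_e=\{\tau(u),\tau(v)\}\times[L]$. A *test* of $e$ is a query with

$$c\in P_e,\qquad S_1\subset S_2\subset\dots\subset S_k=S_e.$$

Each kept edge has $O(1)$ tests. By the last paragraph of Step 1, each test belongs to exactly one kept edge. Call the answers to a test *valid* if each is the restriction of the $k$th answer and the two row sums of the $k$th answer differ. The answers $A_r$ are valid at every test, for every noise value.

*Step 3 (simulation without the coloring).* Fix any query, whether or not it is a test. Role $k$ reads the shares of at most one adjacent pair $u,v$. The pair $(X_u,X_v)$ is uniform among pairs of vectors with different sums.

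The remaining roles read at most $k(k-1)/2<L$ shares in total. Every other vertex therefore has an unread share. Its read shares are independent and uniform, and independent of $\sigma$ and of the shares of other vertices. Thus the joint law of the answers can be sampled from $\Gamma$ and the placement alone.

*Step 4 (consistent answers give a coloring).* Let $E'$ be a set of kept edges. Suppose that we have valid answers $B_r(q)$ at all tests of $E'$, and that

$$B_r(q)=B_r(q')\quad\text{whenever two such tests differ only in the symbol of }j_{r-1}. \tag{9}$$

We show that the answers define a proper coloring of $E'$.

First fix $e\in E'$ and $c\in P_e$. A test is now a list $(x_1,\dots,x_{k-1})$ of distinct slots of $S_e$, with $S_r=\{x_1,\dots,x_r\}$ for $r<k$. For $r\le k-2$, let *move $r$* swap $x_r$ and $x_{r+1}$. Let *move $k-1$* replace $x_{k-1}$ by an unused slot of $S_e$. Move $r$ changes only $S_r$, which is stored in the symbol of $j_r$. By (9), it preserves $B_{r+1}$.

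Moves $2,\dots,k-1$ connect all lists with the same $x_1$. They preserve $B_1$, since $B_1$ is a restriction of every later answer. So $B_1(x_1)=Y_{e,c}(x_1)$ for a function $Y_{e,c}:S_e\to\mathbb Z_3$.

By induction, every $B_r$ is the restriction of $Y_{e,c}$. Indeed, take $x\in S_{r+1}$. Either $x\in S_r$ already, or move $r$ puts it there without changing $B_{r+1}$. Validity and the induction hypothesis then give $B_{r+1}(x)=Y_{e,c}(x)$.

Next, consecutive addresses $c,c'$ on $P_e$ differ in at most one coordinate, which equals $j_{r-1}$ for some $r$. Given $x\in S_e$, use the same list with $x_1=x$ at both addresses. By (9), $Y_{e,c}(x)=Y_{e,c'}(x)$. So $Y_{e,c}=Y_e$ is constant along the path.

Finally, let $e,e'\in E'$ share a vertex $v$. Both paths contain $c(v)$. Given a slot $x$ in the row of $v$, choose a list inside that row with $x_1=x$, which is possible because $L\ge k-1$. The resulting tests of $e$ and $e'$ at $c(v)$ differ only in $S_k$, stored in the symbol of $j_k=j_0$. By (9) with $r=1$, we get $Y_e(x)=Y_{e'}(x)$.

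Color $v$ by the sum of $Y_e$ over its row. This does not depend on the edge $e\in E'$ at $v$. Validity makes the coloring proper on $E'$.

*Step 5 (a smooth nondegenerate mechanism).* Choose $\ell=\Theta(1/M)$, a power of $1/2$, so that on each axis every symbol of every $H\in\mathcal H$ gets its own open dyadic interval of length $\ell$ in $(0,1/2)$. Write $\bar s(q_j)$ for its midpoint. Fix a $C^\beta$ piecewise polynomial $\psi:\mathbb R\to[0,1]$ with rational data, equal to $1$ on $[-1/4,1/4]$ and to $0$ outside $(-1/2,1/2)$.

Encode the answers of all roles played by action $i$ as an integer $z_i\in[Z]$, where $Z=O(1)$. Put

$$g_i^H(s)=\sum_{(q_j)_{j\in I_i\cap J}}z_i\prod_{j\in I_i\cap J}\psi\Big(\frac{s_j-\bar s(q_j)}{\ell}\Big),$$

where $z_i$ depends on the displayed symbols and the noise. Put $g_i^H=0$ if $i$ plays no role. At any state, at most one summand is nonzero.

Let $\xi$ be uniform on $\{0,\dots,n\}$ and independent of the other noise, and let $\kappa=1/(12n^2)$. Define

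$$\mu_i(s,\xi)=\kappa\Big(4n\xi+\sum_{j\in I_i}\big(s_j^2+\mathbf 1\{j=\xi\}\,s_j\big)\Big),\qquad \pi_i=\mu_i+\alpha\sum_{H\in\mathcal H}g_i^H.$$

Choose a rational $\alpha=\Theta(\ell^\beta)$ so that $\alpha Z\le\kappa$ and all derivatives of $\alpha\sum_Hg_i^H$ of orders $0,\dots,\beta$ are bounded by $\kappa$. We have $0\le\mu_i\le1/2$, and its derivatives of positive order are bounded by $3\kappa$. Hence $\pi\in\mathcal M_G$.

On $(1/2,1)^n$ the gradient of $\pi_i$ is $\kappa(2s_j+\mathbf 1\{j=\xi\})_{j\in I_i}$. These vectors fill an open set, so the span condition holds.

Given $\xi$, the action $\pi_i$ lies in the window $[4n\kappa\xi,\ 4n\kappa\xi+3n\kappa]$, and these windows are disjoint. For $j\in I_i$, take a continuous test function with slope $1$ on window $j$, slope $-1$ on window $0$, and slope $0$ elsewhere. Its expectation is a constant plus $\kappa s_j/(n+1)$. This proves (1).

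At any state, each $g^H$ uses the answers to a single query. That query consists of the symbols whose intervals contain the coordinates of $s$, with arbitrary symbols where there is no such interval. By Step 3, the action at any state can be sampled without $\chi$, in expected time polynomial in $m$ and the number of digits involved.

*Step 6 (the state distribution).* The *box* of a test $q$ is $\bar s(q)+[-\ell/4,\ell/4]^n$, where $\bar s(q)=(\bar s(q_j))_j$. There are $O(m)$ boxes, and they are disjoint. On a box belonging to $H$, all $g^{H'}$ with $H'\ne H$ vanish, and $\pi_i=\mu_i+\alpha z_i$ for every action with a role.

We use either of two densities: the uniform one, or the equal mixture of the uniform density on the cube and the uniform density on the union of the boxes. Both are positive and efficiently sampleable. On every box they satisfy

$$p\ge\frac{\theta}{m(\ell/2)^n}, \tag{10}$$

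with $\theta=\Theta(M^{w-n})$ for the uniform density and $\theta=\Theta(1)$ for the mixture.

*Step 7 (extracting a coloring).* Given $\Gamma$, draw the placements and reject if (8) fails. Otherwise run the estimator with

$$\epsilon=\delta\alpha\theta/200$$

on simulated demonstrations and interventions. Reject if it does not return a policy $\tilde\pi$ within its time bound.

Draw one seed $\omega$, one uniform $U\in(0,1)$, and one uniform offset $\zeta\in[-\ell/4,\ell/4]^n$. Put $s(q)=\bar s(q)+\zeta$. For fixed $i$ and $s$, the points

$$\mu_i(s,\xi)+\alpha z,\qquad 0\le\xi\le n,\quad z\in[Z], \tag{11}$$

are at least $\alpha$ apart. A test $q$ *passes* if both of the following hold:

1. Each $\tilde\pi_{i_r}(s(q),\omega)$ is within $\alpha/5$ of a point (11), and the corresponding integers decode to valid answers $B_r(q)$.
2. For each $r$, resetting coordinate $j_{r-1}$ of $s(q)$ to $U$ changes $\tilde\pi_{i_r}$ by at most $\alpha/5$.

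Passing tests satisfy (9). Indeed, if $q$ and $q'$ differ only in the symbol of $j_{r-1}$, then $s(q)$ and $s(q')$ coincide after the reset. Since $j_{r-1}\notin I_{i_r}$, the set (11) for action $i_r$ is the same at both states. The two selected points are within $4\alpha/5$ of each other, so they are equal.

For each $H$, apply Step 4 to the kept edges all of whose tests pass, and color the remaining vertices arbitrarily. Accept if one of these colorings has at most $\delta m$ monochromatic edges. A negative instance is never accepted.

*Step 8 (success probability).* Let $\Gamma$ be 3-colorable, and condition on placements satisfying (8). The simulated data then come from the mechanism of Step 5, so $\mathbb E\,\mathcal R_{\mathcal H}\le\epsilon$. Let $H$ attain the minimum for the returned policy; it is determined before $(\omega,U,\zeta)$ is drawn. Put

$$\Xi(s)=\mathrm{dist}\big(\tilde\pi(s,\omega),\ \mathrm{supp}\,\mathrm{Law}\,\pi(s,\eta)\big)+\sum_i\sum_{j\notin H_i}\big|\tilde\pi_i(s,\omega)-\tilde\pi_i(s^{j\leftarrow U},\omega)\big|.$$

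The distance to the support is 1-Lipschitz and vanishes on true actions. Hence the expectation of $\Xi(s)$ over $s\sim p$, $\omega$ and $U$ is at most $\mathcal R_H(\tilde\pi)$.

A test with $\Xi(s(q))<\alpha/10$ passes, because true answers are valid and $j_{r-1}\notin H_{i_r}$. Each $s(q)$ is uniform on its box. By (10) and Markov's inequality, the expected number of failing tests of $H$ is at most

$$\frac{10m}{\alpha\theta}\,\epsilon=\frac{\delta m}{20}.$$

With probability at least $9/10$, at most $\delta m/2$ tests fail. Each failure removes at most one kept edge, so the algorithm then accepts. Including (8), it accepts with probability at least $4/5$.

The margins in Steps 7 and 8 allow all comparisons to be made to accuracy $\alpha/100$. If the estimator has time bound $t_\epsilon$, the reduction takes expected time $(m\,t_\epsilon)^{O(1)}$. Rejecting after a sufficiently large constant multiple of that time keeps the acceptance probability above $2/3$.

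*Step 9 (conclusion).* For the mixture density, $\epsilon=\Theta(M^{-\beta})$, so $m=\Theta(\epsilon^{-w/\beta})$. For the uniform density, $m=\Theta(\epsilon^{-w/(\beta+n-w)})$. A polynomial time bound would put the coloring problem in RP, which proves (a). Either time bound in (b) or (c) would solve it in time $m^{O(1)}2^{O(cm)}$. For small $c$, this contradicts Gap-ETH. ∎

### A.5 Proof of Corollary 1

Apply Theorem 1 to an $H\in\mathcal H$ of minimum width. Take $\epsilon=\Theta(N^{-1/(n+d+2)})$ for (a), and $\epsilon=(\log N)^{-\beta/w}$ for the upper bound in (b).

Suppose that an estimator with running time $O(N^A)$ had worst-case risk $o((\log N)^{-\beta/w})$. For any fixed $c>0$, the choice $N=\lceil\exp(c\,\epsilon^{-w/\beta}/A)\rceil$ would give risk at most $\epsilon$ for all small $\epsilon$, in time $O(\exp(c\,\epsilon^{-w/\beta}))$. This contradicts Theorem 2(b). ∎

### A.6 Proof of Theorem 3

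Suppose that such an estimator exists. Let $\rho$ be a small power of $1/2$. With $N=\rho^{-O(1)}$ demonstrations, the estimator achieves $\mathbb E\,\mathcal D\le\rho^{n+2}$. So $\mathcal D(\hat\pi\circ\phi)\le\rho^{n+1}$ with probability at least $1-\rho$. The estimates below are made on this event.

*Step 1 (a fit at every state).* Let $e(y)$ be the $W_1$ distance between the laws of $\hat\pi(y,\omega)$ and $\pi(\phi^{-1}(y),\eta)$. Since $\phi$ expands volume by at most $\Lambda^n$, we have $\int e(y)\,dy\le\Lambda^n\rho^{n+1}$.

Add a uniform vector $W\in(0,1)^n$ to the seed, and define

$$\bar\pi(y)=\hat\pi\big((1-\rho)y+\rho W,\ \omega\big).$$

Its $i$th output still reads only $y_{\hat I_i}$ and the seed. The perturbed point is within $\rho$ of $y$ and is uniform on a box of volume $\rho^n$. The average of $e$ on that box is $O(\rho)$. Convexity of $W_1$ and the Lipschitz bounds now give

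$$W_1\big(\mathrm{Law}\,\bar\pi(y),\ \mathrm{Law}\,\pi(\phi^{-1}(y),\eta)\big)=O(\rho)\qquad\text{for every }y. \tag{12}$$

*Step 2 (the learned parents determine the true ones).* If $y$ and $y'$ agree on $\hat I_i$, then $\bar\pi_i$ has the same law at both points. By (1) and (12),

$$\|\phi^{-1}(y)_{I_i}-\phi^{-1}(y')_{I_i}\|=O(\rho). \tag{13}$$

Since $\phi^{-1}$ is Lipschitz, (13) also holds when $y$ and $y'$ agree on $\hat I_i$ up to $\rho$.

*Step 3 (they carry almost nothing else).* Fix $x\in(0,1)^{I_i}$, and let $Y=\{\phi(s)_{\hat I_i}:s_{I_i}=x\}$. This set is connected. Let $Y^+$ consist of the points of $(0,1)^n$ whose $\hat I_i$-coordinates lie within $\rho$ of a point of $Y$.

By (13), $\phi^{-1}(Y^+)$ lies in a slab $\|s_{I_i}-x\|=O(\rho)$. Thus $\mathrm{vol}(Y^+)=O(\rho^{|I_i|})$. By connectedness, $Y$ contains $\Omega(1+\mathrm{diam}(Y)/\rho)$ points at mutual distance at least $2\rho$. The cylinders over their open $\rho$-balls are disjoint, and each has volume at least $\rho^{|\hat I_i|}$ inside the cube. Therefore

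$$\big(1+\mathrm{diam}(Y)/\rho\big)\,\rho^{|\hat I_i|}=O\big(\rho^{|I_i|}\big). \tag{14}$$

For small $\rho$, this forces $|\hat I_i|\ge|I_i|$ for every $i$. Constraint (4) makes all these inequalities equalities. Then (14) gives $\mathrm{diam}(Y)=O(\rho)$. In other words, for $l\in\hat I_i$ and $j\notin I_i$, changing $s_j$ moves $\phi_l(s)$ by $O(\rho)$.

*Step 4 (an exactly sparse policy).* Define $\phi'_l(s)$ by resetting to $1/2$ every coordinate outside $\bigcap_{i:\,l\in\hat I_i}I_i$, and then evaluating $\phi_l$ to accuracy $\rho$, with a dyadic value in $(0,1)$. An intersection over no indices means $[n]$. Applying Step 3 to one reset at a time gives $\|\phi'(s)-\phi(s)\|=O(\rho)$ for all $s$.

The $i$th action of $\bar\pi\circ\phi'$ reads only $s_{I_i}$ and the seed. By (12), this policy has $\mathcal R_G=\mathcal D=O(\rho)$. On the excluded event of probability at most $\rho$, its risk is at most $2$. The policy can be written as a circuit in time $\rho^{-O(1)}$, since the head reads only that many digits of its input.

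We have thus achieved $\mathbb E\,\mathcal R_G=O(\rho)$ in time $\rho^{-O(1)}$. Since $G$ is not nested, Lemma 1 gives $w(G,G)\ge1$. Theorem 2(a) now implies NP = RP. ∎
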